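\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=.5ex,topsep=1ex}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\mathcal}
\newcommand{\Hm}{\mathscr H}
\newcommand{\Lm}{\mathscr L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spt}{spt}
\allowdisplaybreaks

\title{Beating Memorization and Detecting Rectifiability\\ through Generative ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

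\begin{document}
\maketitle

\begin{abstract}
We determine when a generative ReLU neural network can outperform a stored data set. For a measure of dimension $s$, the best set of $N$ points has Wasserstein error of order $N^{-1/s}$, and worst-case bounds for generative models have the same exponent. We prove that, nevertheless, every $m$-rectifiable measure can be generated to error $\eps$ by a network of $o(\eps^{-m})$ bits. For $m\ge3$, one fixed rule learns such a network from $N$ samples with error $o(N^{-1/m})$. No smoothness, reach, or density bound is needed. We then establish two converses. An $s$-dimensional measure and all its Lipschitz images admit the gain in bits if and only if the measure vanishes on purely $1$-unrectifiable sets, that is, is a superposition of measures along curves. For $s>2$, the same condition is necessary and sufficient for the gain in samples. Finally, square summability of the normalized error over dyadic bit budgets characterizes countable $m$-rectifiability among the measures that are absolutely continuous with respect to $m$-dimensional Hausdorff measure. Rectifiability, the hypothesis of Riegler et al., can thus be recovered from the size of generative networks.
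\end{abstract}

\section{Introduction}

A generative model replaces a data set by a mapping that turns noise into synthetic samples. The replacement pays off if the mapping is cheaper to describe than a data set of the same accuracy, or if its output is closer to the true distribution than the training data are. We first summarize what is known for ReLU neural networks driven by Lebesgue measure $\lambda$ on $[0,1]$, with the error $\eps$ taken in Wasserstein distance. Bailey and Telgarsky \cite{BT} generate the uniform measure on $[0,1]^n$. Perekrestenko et al.\ \cite{PEB} reach every measure on $[0,1]^n$ with quantized networks of $\eps^{-n}$ bits, up to logarithmic factors. Yang et al.\ \cite{YLW} count parameters and replace $n$ by any exponent above a covering dimension of the measure; see also \cite{Rec} for recurrent networks. Riegler et al.\ \cite{RBPB} treat $m$-rectifiable measures, that is, measures on Lipschitz images of compact subsets of $\R^m$. They show that $2^{b(\eps)}$ quantized networks suffice, where
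\begin{equation}\label{eq:old}
b(\eps)=\cl O\big(\eps^{-m}\log^2(1/\eps)\big),
\end{equation}
and that $m$ is the metric entropy exponent of the class.

These results leave open what rectifiability contributes. The exponent in \eqref{eq:old} is obtained equally by storing $\cl O(\eps^{-m})$ weighted points, and it applies equally to a Cantor set of dimension $m$. The statistical picture is similar. For $m\ge 3$, the empirical measure of $N$ samples, which merely memorizes the data, has error $\cl O(N^{-1/m})$ \cite{Du,WB}. This rate is minimax optimal \cite{SP}, and it is the rate obtained for Lipschitz generators in \cite{SBD}. Faster rates are known for smooth densities \cite{NB}, smooth submanifolds \cite{Di,TY}, and smooth generators \cite{SAL}. In this paper, we ask which geometric property is necessary and sufficient for beating memorization.

Let $\eps_b(\nu)$ be the smallest error with which a quantized ReLU neural network of $b$ bits generates $\nu$. The bits account for the architecture and all the weights. We show that every $m$-rectifiable probability measure satisfies
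\begin{equation}\label{eq:new}
\eps_b(\nu)=o(b^{-1/m})\qquad\text{and, for $m\ge3$,}\qquad
\E\,W_1(\nu,\widehat\Phi_N\#\lambda)=o(N^{-1/m}).
\end{equation}
Here, the network $\widehat\Phi_N$ is computed from $N$ samples by a rule that is told nothing about $\nu$ or $m$. Thus no individual rectifiable measure attains the worst-case rates. If $\nu\ll\Hm^m$, then, for every constant $A$, the trained network is eventually more accurate than every data set of $AN$ points.

Our main results are converses to \eqref{eq:new}. Call a measure \emph{fibered} if it vanishes on all purely $1$-unrectifiable sets. For an $s$-dimensional measure $\nu$ (Definition \ref{dfn:dim}), Theorem \ref{thm:dich} states that
\begin{equation}\label{eq:dich}
\nu\text{ is fibered}\quad\Longleftrightarrow\quad \eps_b(f\#\nu)=o(b^{-1/s})\text{ for all Lipschitz }f.
\end{equation}
For $s>2$, both conditions are equivalent to all $f\#\nu$ being learnable with error $o(N^{-1/s})$. One direction of continuous variation in the data therefore suffices, even on a fractal support. Without it, no learning rule improves on the order of the empirical measure for all small deformations of $\nu$.

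The size of the gain detects rectifiability itself. Consider the measures $\mu$ for which
\begin{equation}\label{eq:square}
\sum_{j=0}^\infty\big(2^{j/m}\,\eps_{2^j}(f\#\mu)\big)^2<\infty\quad\text{for all Lipschitz }f.
\end{equation}
Theorem \ref{thm:rect} states that a measure $\nu\ll\Hm^m$ is countably $m$-rectifiable if and only if it is absolutely continuous with respect to a countable sum of such measures. The exponent $2$ cannot be lowered. The closest earlier results are the square function characterizations of rectifiability \cite{Jo,AT,Da}, which measure distances to planes or flat measures, and Bate's characterization by the Hausdorff measure of typical Lipschitz images \cite{Ba}. Condition \eqref{eq:square} involves description length only.

The idea behind the upper bounds is that a fibered measure is nearly translation invariant in one direction at small scales (compare \cite{DM}). A row of $T$ cells can then be replaced by one segment, which costs $\cl O(\log T)$ bits. Short descriptions in turn give small statistical errors. For the converses, we lift the measure to the graph of a sum of signed bumps, so that each sign is a bit that has to be stored or learned. The Lipschitz condition restricts the accumulation of slopes only in the $d$ directions in which the measure contains curves. In the other directions, the slopes can be moved off most of the measure by the width functions of \cite{ACP,AM}. A bump of height $r$ and slope $\beta$ along the curves covers mass $\cl O(\beta^{-d}r^s)$. Successive generations of bumps then force
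\begin{equation}\label{eq:idea}
b_i^{1/s}\eps_{b_i}\ge c\,\beta_i^{d/s},\qquad\text{subject only to}\quad\sum_i\beta_i^2<\infty .
\end{equation}
The cases $d=0$ and $d=m-1$ lead to the two converses.

Section \ref{sec:nn} fixes the network model and converts sampling algorithms into networks. Section \ref{sec:gen} contains the approximation results and Section \ref{sec:learn} the learning rule. The lower bounds are proved in Section \ref{sec:lower} and the two characterizations in Section \ref{sec:char}. Appendix \ref{sec:gmt} states the tools from geometric measure theory that we use.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, the cardinality of a set, and the length of a string. The operator norm is $\|\cdot\|$, closed balls are $\cl B(x,r)$, and logarithms have base $2$. Dyadic cubes of level $j$ are half-open with side $2^{-j}$, and $D_j(\cl A)$ is the number of those that meet $\cl A$. Lebesgue and Hausdorff measure are $\Lm^m$ and $\Hm^s$; all other measures are finite Borel measures. We set $\lambda^m=\Lm^m|_{[0,1]^m}$ and $\lambda=\lambda^1$. A set carries a measure if its complement is null. For measures of equal mass,
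\[
W_1(\mu,\nu)=\sup_{\Lip(\varphi)\le1}\int\varphi\dd(\mu-\nu),
\]
which is the optimal transport cost and is subadditive under sums and integrals of measures. A Lipschitz image of a measure $\nu$ on $\R^n$ is a push-forward $f\#\nu$ with $f\colon\R^n\to\R^{n'}$ Lipschitz and $n'$ arbitrary. The push-forward of $\nu$ under $x\mapsto(x,f(x))$ is denoted by $\nu^f$. The positive constants $c,C$ may change from line to line.

\section{ReLU Neural Networks}\label{sec:nn}

We start with the networks and their description length.

\begin{dfn}
Let $\rho(x)=\max\{x,0\}$, applied coordinatewise. A ReLU neural network of depth $L$ is a mapping $\Phi=\mathsf A_L\circ\rho\circ\dots\circ\rho\circ\mathsf A_1$ with affine $\mathsf A_k\colon\R^{n_{k-1}}\to\R^{n_k}$. Its weights are the matrix and bias entries of the $\mathsf A_k$, its connectivity is the number of nonzero weights, and its width is $\max_k n_k$.
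\end{dfn}

\begin{dfn}\label{dfn:bits}
For $b\ge1$, let $\mathscr R^{(n)}_b$ consist of the networks $\Phi\colon\R\to\R^n$ for which there is an integer $M\ge2$ with $9M\log M\le b$ such that depth, width, and connectivity are at most $M$ and all weights lie in $\frac12\Z\cap[-M,M]$. If there is no such network, let $\mathscr R^{(n)}_b$ consist of the zero mapping. For a compactly supported probability measure $\nu$ on $\R^n$, set
\[
\eps_b(\nu)=\min_{\Phi\in\mathscr R^{(n)}_b}W_1(\nu,\Phi\#\lambda).
\]
\end{dfn}

For given $M$, there are at most $M^M$ architectures, and each nonzero weight has at most $M^4$ possible positions and $M^4$ possible values. Hence $|\mathscr R^{(n)}_b|\le2^b$. The function $b\mapsto\eps_b(\nu)$ is nonincreasing.

The gains in \eqref{eq:new} may be smaller than any logarithm, so we have to store information in a network with only a constant factor of overhead. The next lemma does so by packing many bits into each weight, as in the bit extraction technique of \cite{BMM,Ya}.

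\begin{lem}\label{lem:compile}
Fix $q,n,R\in\N$ and a polynomial-time algorithm, the decoder, that receives $J\in\N$ in unary, a binary string $w$, and $J^q$ independent fair bits, and returns a point of $[-R,R]^n$ in binary notation. Let $\mu_{J,w}$ be the distribution of this point. For all sufficiently large $J$, the following holds. If the strings $w_1,\dots,w_S$ and the number $B$ satisfy
\[
J\le|w_i|\le J^q,\qquad \sum_{i=1}^S|w_i|\le B,\qquad 2^{J/q}\le B\le2^{qJ},
\]
then every convex combination $\mu=\sum_ip_i\mu_{J,w_i}$ has $\eps_{CB}(\mu)\le4^{-J}$. The constant $C$ depends only on $q$.
\end{lem}

\begin{proof}
Set $k_*=(q+3)J$, $\tau=\lfloor\frac12\log B\rfloor$, and $\kappa(y)=\rho(y)-\rho(y-1)\in[0,1]$. For integers $u,t$, the number $\kappa(u-t+1)$ is the indicator of $u\ge t$. Nonnegative values pass through $\rho$ unchanged, and they can be multiplied by $2^{\pm k}$ using $k$ layers with weights $2^{\pm1}$.

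\emph{Step 1: Random bits.} For the input $z_0\in[0,1]$, compute
\[
a_k=\kappa\big(2^{3J}\rho(2z_{k-1}-1)\big),\qquad z_k=2z_{k-1}-a_k,\qquad k=1,\dots,k_*+J^q.
\]
Outside an exceptional set of measure at most $(k_*+J^q)2^{-3J}$, the $a_k$ are the binary digits of $z_0$. Let $u$ be the integer with digits $a_1,\dots,a_{k_*}$.

\emph{Step 2: Choice of a string.} Set $t_0=0$, $t_i=\lfloor2^{k_*}(p_1+\dots+p_i)\rfloor$, and
\[
\chi_i=\kappa(u-t_{i-1}+1)-\kappa(u-t_i+1).
\]
For uniform $u$, exactly one $\chi_i$ equals $1$, and the law of its index is within $S2^{-k_*}\le2^{-3J}$ of $(p_i)$ in total variation. We supply each $t_i$ as a combination of $\lceil(k_*+1)/\tau\rceil\le C$ shared constant neurons $1,2^\tau,2^{2\tau},\dots$ with integer weights below $2^\tau$. Append to $w_i$ a one followed by zeros, cut the result into words $w_{i,k}$ of $\tau$ bits, and compute the integers $y_k=\sum_iw_{i,k}\chi_i$. They are the words of the chosen string. Zero words cost nothing and $S\le B/J$, so the $\chi_i$ and $y_k$ require at most $C(S+B/\tau)\le CB/\log B$ nonzero weights, in three layers.

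\emph{Step 3: Decoding.} The leading digit of $y_k$ is $\kappa(y_k-2^{\tau-1}+1)$; subtracting and repeating yields all digits. The decoder is computed by a NAND circuit of size polynomial in $J$ \cite[Theorem 6.6]{AB}, and a NAND gate is $1-\rho(a+a'-1)$. We run this circuit on the chosen string and the remaining digits $a_k$, and assemble the output coordinates from their digits by Horner's scheme.

Apart from the neurons counted in Step 2, the number of neurons and layers is polynomial in $J$. All weights are half-integers of modulus at most $\sqrt B$. For large $J$, the network therefore meets the requirements of Definition \ref{dfn:bits} with $M=\lceil CB/\log B\rceil$, and $9M\log M\le CB$. On the exceptional set, the inputs and gates of the circuit still take values in $[0,1]$, so the output is bounded in terms of $R$ and $n$. The total error is thus $\cl O((k_*+J^q)2^{-3J})$, which is at most $4^{-J}$ for large $J$.
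\end{proof}

\section{Rectifiable and Fibered Measures}\label{sec:gen}

In this section, we introduce the measures under consideration and generate them. The notions of rectifiability are those of \cite{RBPB}.

\begin{dfn}
Let $1\le m\le n$.
\begin{enumerate}
\item A subset of $\R^n$ is $m$-rectifiable if it is a Lipschitz image of a compact subset of $\R^m$. A measure is $m$-rectifiable if it is carried by one such set, and countably $m$-rectifiable if it is carried by countably many.
\item A Borel set is purely $m$-unrectifiable if it meets every $m$-rectifiable set in an $\Hm^m$-null set.
\item A measure is \emph{fibered} if it vanishes on all purely $1$-unrectifiable sets.
\end{enumerate}
\end{dfn}

\begin{dfn}\label{dfn:dim}
Let $s>0$. A compact set $\cl E$ is \emph{$s$-bounded} if $D_j(\cl E)=\cl O(2^{js})$ and \emph{$s$-negligible} if $D_j(\cl E)=o(2^{js})$. A probability measure $\nu$ is \emph{$s$-dimensional} if it is carried by an $s$-bounded set and $\nu\ll\Hm^s$.
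\end{dfn}

\begin{exa}\label{exa:one}
Every $m$-rectifiable set $\cl E$ is $m$-bounded, and $\Hm^m|_{\cl E}$ is fibered. Indeed, countably many $C^1$ submanifolds cover $\Hm^m$-almost all of $\cl E$ \cite[Theorem 15.21]{Ma}. In a chart, a purely $1$-unrectifiable set meets every line in a null set and is therefore null by Fubini's theorem.

Next, let $\cl C\subseteq[0,1]$ consist of the numbers with base-$4$ digits in $\{0,3\}$, and let $m\ge2$. The natural product measures on
\[
[0,1]^m,\qquad[0,1]\times\cl C^{2m-2},\qquad\cl C^{2m}
\]
are all $m$-dimensional. The first is rectifiable. The second is fibered but not countably $m$-rectifiable. The third is carried by a purely $1$-unrectifiable set. The last two claims use the area formula and the fact that a Lipschitz function has zero derivative almost everywhere on the preimage of the null set $\cl C$.
\end{exa}

The following standard bound is the benchmark set by memorization.

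\begin{lem}\label{lem:atoms}
If $\nu$ is $s$-dimensional, then there is a $c>0$ such that $W_1(\nu,\mu)\ge cN^{-1/s}$ for all $N\in\N$ and all probability measures $\mu$ carried by $N$ points.
\end{lem}

\begin{proof}
By Theorem \ref{thm:density}, there is a measure $\sigma\le\nu$ of mass $a>0$ with $\sigma(\cl B(x,r))\le Cr^s$ for all $x,r$. Testing with the distance to the $N$ points gives $W_1(\nu,\mu)\ge r(a-CNr^s)$. Choose $r$ with $CNr^s=a/2$.
\end{proof}

Fibered measures decompose along almost straight curves. Such decompositions are known as Alberti representations, and the argument below is the usual one \cite[Section 7]{AM}. Given $R,T\ge1$ and a unit vector $v$, let $\Gamma_v$ be the set of curves
\[
\gamma(t)=tv+y(t),\quad t\in[-R,R],\qquad y(t)\perp v,\quad|y(t)|\le R,\quad\Lip(y)\le1/T.
\]
It is compact in the uniform metric.

\begin{lem}\label{lem:curves}
Let $\nu$ be fibered and carried by $\{|x|<R\}$, and let $T\ge1$. There are finitely many unit vectors $v$ and pairwise disjoint Borel sets $\cl A_v$, whose union carries $\nu$, with the following property. For every Borel set $\cl K\subseteq\cl A_v$, there are a probability measure $P$ on $\Gamma_v$ and a Borel function $g\ge0$ vanishing outside $\cl K$ such that
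\begin{equation}\label{eq:alberti}
\nu|_{\cl K}=\int_{\Gamma_v}\gamma\#\big((g\circ\gamma)\Lm^1\big)\dd P(\gamma).
\end{equation}
\end{lem}

\begin{proof}
As $P$ ranges over the probability measures on $\Gamma_v$, the measures $\frac1{2R}\int\gamma\#\Lm^1\dd P(\gamma)$ form a convex and weak-$*$ compact set of probability measures on $\cl B(0,2R)$. Theorem \ref{thm:gks} yields one of them, $\mu_v$, and a Borel set $\cl N_v$ such that $\nu|_{\R^n\setminus\cl N_v}\ll\mu_v$ and $\Lm^1(\gamma^{-1}(\cl N_v))=0$ for all $\gamma\in\Gamma_v$.

Let $v$ range over a sufficiently fine finite net of the sphere. Near each of its points in $\{|x|<R\}$, an embedded $C^1$ arc is then part of a curve in some $\Gamma_v$. Countably many such arcs cover $\Hm^1$-almost all of any $1$-rectifiable set. Hence $\{|x|<R\}\cap\bigcap_v\cl N_v$ is purely $1$-unrectifiable and thus $\nu$-null. Obtain the $\cl A_v$ by making the sets $\R^n\setminus\cl N_v$ disjoint. The Radon--Nikodym theorem now gives \eqref{eq:alberti}.
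\end{proof}

\subsection{Generating Fibered Measures}

We first bound the cost of generating a mixture of short segments. Points count as segments.

\begin{lem}\label{lem:segments}
Let $\cl E\subseteq\R^n$ be $s$-bounded, let $T\ge2$ be a power of two, and set $r=2^{-J}$ and $\ell=Tr$. Let $\mu$ be a convex combination of uniform distributions on $S$ segments, each of length at most $\ell$ and at distance at most $\sqrt n\,\ell$ from $\cl E$. If $J$ is sufficiently large in terms of $\cl E$, $s$, and $T$, then
\[
\eps_b(\mu)\le Cr\qquad\text{for}\quad b=C(S+\ell^{-s})\log T,
\]
where $C$ depends only on $n$, $s$, and $\cl E$.
\end{lem}

\begin{proof}
Attach each segment to a dyadic cube of side $\ell$ that contains a point of $\cl E$ nearest to the segment. Round the endpoints to $r\Z^n$, at a cost of at most $Cr$, and merge equal segments attached to the same cube. Each cube then has at most $(CT)^{2n}$ segments, each specified by $C\log T$ bits relative to the cube. In particular, we may assume that $S\le CT^{2n}\ell^{-s}$.

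Set $k_0=\lceil(\log J)/s\rceil$. For $0\le k\le k_0$, a node of height $k$ is a dyadic cube of side $2^k\ell$ containing a cube to which positive mass is attached. There are at most $C(2^k\ell)^{-s}$ such nodes. A sample of $\mu$ is obtained by drawing a node of height $k_0$, descending through the tree with the conditional probabilities induced by $\mu$, and drawing a segment and a point on it.

We round the conditional probabilities at each node down to a fixed number of binary digits and give the remainder to the largest one. At height $k\ge1$, keeping $n+2k+\log T$ digits changes the distribution by at most $4^{-k}/T$ in total variation. At height $0$, keeping $C\log T$ digits changes it by at most $1/T$. Couple the original and the rounded descent optimally at each node. If they first differ at height $k$, their outputs are at most $C2^k\ell$ apart. The rounding therefore costs at most $C\sum_k2^{-k}\ell/T\le Cr$. Drawing the point on the segment with $J$ random bits costs at most another $Cr$.

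For each node of height $k_0$, form a string that lists its position, using between $J$ and $CJ$ bits, and then the rounded probabilities and the segments of its subtree in depth-first order. Since $2^{-k_0s}J\le1$, the total length of these strings is at most
\[
C(2^{k_0}\ell)^{-s}J+C\sum_{k=0}^{k_0}(2^k\ell)^{-s}(k+\log T)+CS\log T\le C(S+\ell^{-s})\log T=:B.
\]
The descent is a polynomial-time decoder. For large $J$, each string has length at most $J^{n/s+2}$, and Lemma \ref{lem:compile} applies with $q=\lceil n/s+s+2\rceil$. As $q$ does not depend on $T$, neither does the resulting constant.
\end{proof}

Taking $T=2$ and one point in each cube of level $J$ shows that every probability measure on an $s$-bounded set has $\eps_b=\cl O(b^{-1/s})$. Long segments do better.

\begin{thm}\label{thm:upper}
Let $\nu=\nu_1+\nu_0$ be a probability measure carried by an $s$-bounded set $\cl E\subseteq\R^n$. Suppose that the measure $\nu_1$ is fibered and that the measure $\nu_0$ is carried by countably many $s$-negligible sets. Then $\eps_b(\nu)=o(b^{-1/s})$.
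\end{thm}

\begin{proof}
Fix a power of two $T\ge2$, and set $r=2^{-J}$ and $\ell=Tr$. Limits refer to $J\to\infty$, and constants are independent of $T$ and $J$. Apply Lemma \ref{lem:curves} to $\nu_1$. Choose compact sets $\cl K_v\subseteq\cl A_v\cap\cl E$ and an $s$-negligible set $\cl K_0\subseteq\cl E$ such that, with $\nu_v=\nu_1|_{\cl K_v}$,
\begin{equation}\label{eq:split}
\nu=\sum_v\nu_v+\nu_0|_{\cl K_0}+\nu',\qquad\nu'(\R^n)\le1/T.
\end{equation}

\emph{Step 1: Averaging along tubes.} Fix $v$ and identify $\R^n$ with $\R v\times v^\perp$. Tile it by tubes $\cl T=\cl I\times\cl D$, where $\cl I=[k\ell,(k+1)\ell)$ with $k\in\Z$ and $\cl D$ runs through a tiling of $v^\perp$ by half-open cubes of side $r$. Let $\lambda_{\cl T}$ be the uniform distribution on the axis of $\cl T$. For a measure $\mu$, set $\bar\mu=\sum_{\cl T}\mu(\cl T)\lambda_{\cl T}$.

Represent $\nu_v$ by \eqref{eq:alberti}. Write $g_\gamma=g\circ\gamma$, extended by zero, and $\mu_\gamma=\gamma\#(g_\gamma\Lm^1)$. Let $\bar g_\gamma$ be obtained by averaging $g_\gamma$ over each interval $\cl I$. On such an interval, the transverse component of $\gamma$ varies by at most $\ell/T=r$. The restrictions of $\mu_\gamma$ and $\bar\mu_\gamma$ to $\cl I\times v^\perp$ therefore lie within $Cr$ of one line parallel to $v$. Their projections to this line are $g_\gamma\Lm^1|_{\cl I}$ and $\bar g_\gamma\Lm^1|_{\cl I}$, which have equal mass. Summing over $\cl I$ yields
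\[
W_1(\mu_\gamma,\bar\mu_\gamma)\le Cr\|g_\gamma\|_{L^1}+\ell\,\|g_\gamma-\bar g_\gamma\|_{L^1}.
\]
For $P$-almost every $\gamma$, the last norm tends to zero and is at most $2\|g_\gamma\|_{L^1}$. Integrating over $\gamma$ and using dominated convergence, we obtain
\begin{equation}\label{eq:tubes}
W_1(\nu_v,\bar\nu_v)\le Cr\,\nu_v(\R^n)+o(r).
\end{equation}

\emph{Step 2: Few tubes matter.} Let $\cl T^+$ be obtained from $\cl T=\cl I\times\cl D$ by replacing $\cl D$ with its closed $r$-neighborhood. Call $\cl T$ full if the projection of $\cl K_v\cap\cl T^+$ to $\cl I$ has measure at least $\ell/2$. If $t$ is a Lebesgue density point of $\{g_\gamma>0\}$, then the tube containing $\gamma(t)$ is full for all large $J$, because $g$ vanishes outside $\cl K_v$. By \eqref{eq:alberti} and dominated convergence, the total $\nu_v$-mass of the tubes that are not full tends to zero.

A cube of level $J$ projects to an interval of length at most $\sqrt n\,r$. If $\cl T$ is full, then $\cl T^+$ thus meets at least $T/(2\sqrt n)$ of the cubes counted by $D_J(\cl K_v)$. Each cube meets at most $C$ of the sets $\cl T^+$. Hence there are at most $CD_J(\cl K_v)/T$ full tubes. The $\cl K_v$ are compact and disjoint, so $\sum_vD_J(\cl K_v)\le D_J(\cl E)$ for large $J$. All directions together therefore have at most $Cr^{-s}/T$ full tubes.

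\emph{Step 3: The approximating mixture.} In \eqref{eq:split}, replace each $\nu_v$ by $\bar\nu_v$ and keep the terms belonging to full tubes. For large $J$, the other terms of the $\bar\nu_v$ and the measure $\nu'$ have total mass at most $2/T$. Fix a point of $\cl E$ in each dyadic cube of side $\ell$ that meets $\cl E$, and move this mass to the nearest such point. This uses at most $C\ell^{-s}$ points and costs at most $C\ell/T=Cr$. Finally, move $\nu_0|_{\cl K_0}$ to $D_J(\cl K_0)=o(r^{-s})$ points of $\cl E$, at a cost of at most $Cr$.

Together with \eqref{eq:tubes}, this shows that $\nu$ is within $Cr$ of a mixture as in Lemma \ref{lem:segments} with $S\le C(r^{-s}/T+\ell^{-s})$. Thus, for all large $J$,
\[
\eps_b(\nu)\le C2^{-J}\quad\text{for}\quad b=C\vartheta_T2^{Js},\qquad\text{where}\quad\vartheta_T=T^{-\min\{1,s\}}\log T.
\]
Monotonicity in $b$ gives $\limsup_{b\to\infty}b^{1/s}\eps_b(\nu)\le C\vartheta_T^{1/s}$. Now let $T\to\infty$.
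\end{proof}

\begin{cor}\label{cor:rect}
Every $m$-rectifiable probability measure $\nu$ satisfies $\eps_b(\nu)=o(b^{-1/m})$.
\end{cor}

\begin{proof}
Let the $m$-rectifiable set $\cl E$ carry $\nu$, and let $\nu_1$ and $\nu_0$ be the absolutely continuous and singular parts of $\nu$ with respect to $\Hm^m|_{\cl E}$. Then $\nu_1$ is fibered by Example \ref{exa:one}. The measure $\nu_0$ is carried by countably many compact sets $\cl K\subseteq\cl E$ with $\Hm^m(\cl K)=0$. Each $\cl K$ is $m$-rectifiable, so its $m$-dimensional Minkowski content equals $\Hm^m(\cl K)$ \cite[Theorem 3.2.39]{Fe}. Its $r$-neighborhood thus has volume $o(r^{n-m})$, which means that $\cl K$ is $m$-negligible. Theorem \ref{thm:upper} applies.
\end{proof}

\subsection{Generating Lipschitz Images of Lebesgue Measure}

If the measure on the parameter set is uniform, the gain is square summable. The analytic input is a classical estimate for piecewise affine approximation \cite{Do}, whose short proof we include.

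\begin{thm}\label{thm:square}
For every Lipschitz mapping $f\colon[0,1]^m\to\R^n$,
\[
\sum_{j=0}^\infty\big(2^{j/m}\eps_{2^j}(f\#\lambda^m)\big)^2<\infty.
\]
\end{thm}

\begin{proof}
Constants may depend on $f$, $m$, and $n$. Let $P_j$ be the orthogonal projection in $L^2([0,1]^m;\R^n)$ onto the mappings that are affine on each cube of level $j$, and set $\theta_j=2^j\|f-P_jf\|_{L^2}$. Extend $f$ to a compactly supported Lipschitz mapping on $\R^m$, and let $f_j$ be its Fourier truncation to $|\xi|\le2^j$. Two applications of Poincar\'e's inequality on each cube give $\|f-P_jf\|_{L^2}\le\|f-f_j\|_{L^2}+C4^{-j}\|\nabla^2f_j\|_{L^2}$. By Plancherel's theorem,
\[
\sum_j\theta_j^2\le C\int|\hat f(\xi)|^2\sum_j\min\{4^j,4^{-j}|\xi|^4\}\dd\xi\le C\|\nabla f\|^2_{L^2}<\infty.
\]
By Young's inequality, $\bar\theta_J=2^{-J}+\sum_{j=0}^J2^{j-J}\theta_j$ is square summable as well.

Fix a large $J$ and set $J_0=J-\lceil\log J\rceil$. Let $\delta$ be the largest integer power of two not exceeding $2^{-J}\bar\theta_J$, so that $\delta\ge4^{-J}$. Write
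\[
P_Jf=\sum_{j=J_0}^J\Delta_j,\qquad\Delta_{J_0}=P_{J_0}f,\qquad\Delta_j=(P_j-P_{j-1})f\quad\text{for }j>J_0.
\]
On each cube of level $j$, express $\Delta_j$ in coordinates that map the cube onto $[0,1)^m$, and round its $n(m+1)$ coefficients to integer multiples of $2^{j-J}\delta$. The resulting mapping $\tilde f$ satisfies $\|\tilde f-P_Jf\|_{L^\infty}\le C\delta$ and hence $\|\tilde f-f\|_{L^2}\le C\delta$.

All integers that occur have modulus at most $2^{CJ}$. Encode an integer $k$ by a self-delimiting string of at most $C\log(2+|k|)$ bits. For $j>J_0$,
\[
\|\Delta_j\|_{L^2}\le2^{1-j}\theta_{j-1}\le8\cdot4^{J-j}\delta,
\]
so the integers of level $j$ have mean modulus at most $C8^{J-j}$. By concavity of the logarithm, they take at most $C2^{jm}(1+J-j)$ bits. For each cube of level $J_0$, form a string containing $\delta$, the position of the cube, and all integers belonging to it and its subcubes, padded to length at least $J$. Each string has at most $CJ^{m+1}$ bits, and the total length is at most
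\[
CJ2^{J_0m}+C\sum_{j\le J}2^{jm}(1+J-j)\le C2^{Jm}.
\]
The decoder evaluates $\tilde f$ at a uniformly random point of $2^{-3J}\Z^m$ in the cube. As $\tilde f$ is bounded and affine on the cubes of level $J$, this discretization costs at most $C4^{-J}$. Lemma \ref{lem:compile} with $q=m+2$ and equal weights $p_i$ gives
\[
\eps_{C2^{Jm}}(f\#\lambda^m)\le C2^{-J}\bar\theta_J.
\]
The claim follows by monotonicity in $b$.
\end{proof}

By Kronecker's lemma, Theorem \ref{thm:square} implies $\eps_b(f\#\lambda^m)=o(b^{-1/m}/\sqrt{\log b})$ for $b=2^j$ and $j$ in a set of density one.

\section{Learning Generators from Samples}\label{sec:learn}

We next turn a gain in bits into a gain in samples.

\begin{dfn}
A learning rule assigns to $N$ points of a Euclidean space, in a Borel measurable way, a probability measure $\hat\nu_N$ with finite first moment on that space. Its risk at $\nu$ is $\mathsf R_N(\nu)=\E\,W_1(\nu,\hat\nu_N)$, where the points are independent samples of $\nu$.
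\end{dfn}

Our rule is built from the minimum distance method of Yatracos \cite{Yt}, with Kantorovich potentials as tests; compare \cite{SAL}. For each pair $\mu,\mu'$ of measures generated by networks in $\bigcup_b\mathscr R^{(n)}_b$, fix a $1$-Lipschitz function $\varphi$ with $\int\varphi\dd(\mu-\mu')=W_1(\mu,\mu')$. Given a finite family $\mathscr G$ of such measures, let $\mathscr F$ be the set of potentials of its pairs, and put
\[
d_{\mathscr F}(\mu,\mu')=\max_{\varphi\in\mathscr F}\Big|\int\varphi\dd(\mu-\mu')\Big|.
\]
To \emph{select from $\mathscr G$} means to return a $\hat\mu\in\mathscr G$ that minimizes $d_{\mathscr F}(\hat\mu,\nu_N)$, where $\nu_N$ is the empirical measure. Ties are broken in a fixed order.

\begin{lem}\label{lem:select}
Let $s>2$, let the probability measure $\nu$ be carried by an $s$-bounded set $\cl E$, and let $|\mathscr G|\le2^b$ with $b\ge1$. Then
\[
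\E\,W_1(\nu,\hat\mu)\le3\min_{\mu\in\mathscr G}W_1(\nu,\mu)+Cb^{1/2-1/s}N^{-1/2},
\]
where $C$ depends only on $n$, $s$, and $\cl E$.
\end{lem}

\begin{proof}
The pseudometric $d_{\mathscr F}$ is at most $W_1$, with equality on $\mathscr G$. For $\mu\in\mathscr G$, we thus have
\[
W_1(\mu,\hat\mu)\le2d_{\mathscr F}(\mu,\nu_N)\le2W_1(\mu,\nu)+2d_{\mathscr F}(\nu,\nu_N).
\]
It remains to bound the expectation of the last term. Fix a point of $\cl E$ in each dyadic cube that meets $\cl E$. For $\varphi\in\mathscr F$ and $j\ge0$, let $\varphi_j$ equal, on each such cube of level $j$, the value of $\varphi$ at that point. Let $\varphi_{-1}$ be the constant value of $\varphi$ at one point of $\cl E$. On $\cl E$, the function $\varphi_j-\varphi_{j-1}$ is constant on cubes $\cl Q$ of level $j$ and is bounded by $C2^{-j}$. Moreover, by the Cauchy--Schwarz inequality,
\[
\E\sum_{\cl Q}|\nu_N(\cl Q)-\nu(\cl Q)|\le\sqrt{D_j(\cl E)/N}.
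\]
The at most $4^b$ remainders $\varphi-\varphi_J$ are bounded by $C2^{-J}$ on $\cl E$. Hoeffding's inequality and a union bound for the remainders now give
\[
\E\,d_{\mathscr F}(\nu,\nu_N)\le CN^{-1/2}\Big(\sum_{j=0}^J2^{j(s/2-1)}+2^{-J}\sqrt b\Big).
\]
Take $J=\lceil(\log b)/s\rceil$.
\end{proof}

\begin{dfn}\label{dfn:rule}
Given $N\ge2$ samples in $\R^n$, use the first $\lfloor N/2\rfloor$ to select one candidate from $\{\Phi\#\lambda:\Phi\in\mathscr R^{(n)}_b\}$ for each $b=1,\dots,N$. Use the remaining samples to select from these candidates. The result is denoted by $\widehat\Phi_N\#\lambda$.
\end{dfn}

\begin{thm}\label{thm:learn}
Let $s>2$ and let the probability measure $\nu$ be carried by an $s$-bounded set. The rule in Definition \ref{dfn:rule} satisfies
\[
\mathsf R_N(\nu)\le9\,\eps_b(\nu)+Cb^{1/2-1/s}N^{-1/2}\quad\text{for all integers }b\in[\log N,N],
\]
with $C$ independent of $b$ and $N$. In particular, $\eps_b(\nu)=o(b^{-1/s})$ implies $\mathsf R_N(\nu)=o(N^{-1/s})$.
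\end{thm}

\begin{proof}
Condition on the first part of the sample and apply Lemma \ref{lem:select} to the at most $2^{\log N}$ candidates. Then apply it to the candidate with index $b$. This gives the inequality. If $\eps_b(\nu)=o(b^{-1/s})$, the choice $b=\lceil\vartheta N\rceil$ with $\vartheta\in(0,1)$ yields $\limsup_NN^{1/s}\mathsf R_N(\nu)\le C\vartheta^{1/2-1/s}$. Let $\vartheta\to0$.
\end{proof}

Combining Theorem \ref{thm:learn} with Corollary \ref{cor:rect} and Lemma \ref{lem:atoms} gives the following result.

\begin{cor}
Let $m\ge3$ and let $\nu$ be an $m$-rectifiable probability measure. Then $\E\,W_1(\nu,\widehat\Phi_N\#\lambda)=o(N^{-1/m})$. If also $\nu\ll\Hm^m$, then, for every $A\in\N$ and all large $N$, this expectation is smaller than the distance from $\nu$ to every probability measure carried by $AN$ points.
\end{cor}

The rule is an exhaustive search, and we make no claim about its running time. The restriction to $s>2$ arises because, for $s\le2$, the benchmark $N^{-1/s}$ is no larger than the sampling error $N^{-1/2}$ of a mean.

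\section{Lower Bounds on Lipschitz Graphs}\label{sec:lower}

This section establishes \eqref{eq:idea} and its statistical counterpart. Distances between measures on graphs are easy to bound from below. If $\Lip(f)\le1$, then $(x,y)\mapsto|y-f(x)|$ is $2$-Lipschitz and vanishes on the graph of $f$. Hence
\begin{equation}\label{eq:graphs}
W_1(\nu^f,\nu^{f'})\ge\frac12\int|f-f'|\dd\nu.
\end{equation}

The directions in which a measure $\sigma$ contains curves through $x$ span its decomposability bundle $V(\sigma,x)$; see Theorem \ref{thm:am}. We first construct bumps that are long only in these directions and yet have small gradient on most of the measure.

\begin{lem}\label{lem:bumps}
Let $\sigma$ be a measure on $\R^n$ with $\dim V(\sigma,x)\le d$ almost everywhere, where $d\in\{0,\dots,n\}$. Let $\cl K$ be a compact subset of an open set $\cl U$, and let $\beta\in(0,1]$ and $\delta>0$. There is a compact set $\cl K'\subseteq\cl K$ with $\sigma(\cl K\setminus\cl K')<\delta$ such that, for every sufficiently small $r>0$, there is a finite family $\Psi$ of smooth functions $\psi\colon\R^n\to[0,r]$ with the following properties.
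\begin{enumerate}
\item The supports are pairwise disjoint and contained in $\cl U$. Each lies in a box with $d$ sides of length $r/\beta$ and $n-d$ sides of length $r$.
\item $|\nabla\psi|\le1$ on $\R^n$ and $|\nabla\psi|\le\beta$ on $\cl K'$.
\item $\sum_{\psi\in\Psi}\int\psi\dd\sigma\ge c_nr\,\sigma(\cl K')$, where $c_n\in(0,1]$ depends only on $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\alpha\in(0,\pi/2)$ with $\cot\alpha=\beta$. The Grassmannian is compact, so there are finitely many $d$-dimensional subspaces $\cl W_k$ and a Borel partition of almost all of $\cl K$ into sets $\cl A_k$ with the following property: for $x\in\cl A_k$, every unit vector of $V(\sigma,x)$ is at distance less than $\cos\alpha$ from $\cl W_k$. Then $V(\sigma,x)\cap\cl X(v,\alpha)=\{0\}$ for all unit vectors $v\perp\cl W_k$, with $\cl X(v,\alpha)$ the cone in Theorem \ref{thm:am}.

Apply Theorem \ref{thm:am}(iii) to each vector of an orthonormal basis of $\cl W_k^\perp$. By inner regularity, we obtain compact sets $\cl K_k\subseteq\cl A_k$ that have width functions for all these vectors and whose union $\cl K'$ satisfies $\sigma(\cl K\setminus\cl K')<\delta$. The $\cl K_k$ have positive distance from each other and from $\R^n\setminus\cl U$. We will only use boxes that meet $\cl K_k$, so for small $r$ we can treat each $k$ separately.

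Fix $k$ and complete the chosen basis $e_{d+1},\dots,e_n$ of $\cl W_k^\perp$ to an orthonormal basis of $\R^n$. Fix a nonzero smooth function $\chi\colon\R^n\to[0,1]$ with support in $[1/4,3/4]^n$ and $|\nabla\chi|\le1$. Tile $\R^n$ by boxes $\cl Q$ with sides $r/\beta$ in the directions $e_1,\dots,e_d$ and $r$ in the others. Let $\chi_{\cl Q}$ be $r$ times the function $\chi$ rescaled from the unit cube to $\cl Q$. Then $|\partial_i\chi_{\cl Q}|\le\beta$ for $i\le d$ and $|\partial_i\chi_{\cl Q}|\le1$ for $i>d$. By averaging over translations, we can position the tiling so that
\begin{equation}\label{eq:shift}
\sum_{\cl Q}\int_{\cl K_k}\chi_{\cl Q}\dd\sigma\ge r\,\sigma(\cl K_k)\int\chi\dd\Lm^n.
\end{equation}
Discard the boxes that do not meet $\cl K_k$.

For $i>d$, let $w_i$ be a width function for $\cl K_k$ and $e_i$ with values in $[0,t]$, and set
\[
\zeta(x)=x-\sum_{i>d}w_i(x)e_i,\qquad\psi_{\cl Q}=\frac1{2n}\,\chi_{\cl Q}\circ\zeta.
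\]
For $i\le d$, we have $\nabla\zeta_i=e_i$. For $i>d$, the gradient $\nabla\zeta_i=e_i-\nabla w_i$ has norm at most $2$ everywhere and at most $\beta$ on $\cl K_k$. The chain rule gives (ii). As $t\to0$, the mapping $\zeta$ tends uniformly to the identity. For small $t$, the support of $\psi_{\cl Q}$ therefore lies in the interior of $\cl Q$, which gives (i), and \eqref{eq:shift} gives (iii) with $c_n=\frac1{4n}\int\chi\dd\Lm^n$.
\end{proof}

We now superpose infinitely many generations of these bumps. As in Nash's construction \cite{Na}, each bump is added orthogonally to the derivative of the previous mapping, so that the slopes add in squares.

\begin{prp}\label{prp:bits}
Let $\nu$ be a compactly supported probability measure on $\R^n$ and let $0\ne\sigma\le\nu$. Suppose that $\dim V(\sigma,x)\le d$ almost everywhere and that $h(r)=\sup_x\sigma(\cl B(x,r))$ tends to zero as $r\to0$. Let $\eta\in(0,1]$, and let $\beta_i\in(0,1]$ satisfy $\sum_i\beta_i^2<\infty$. Then there are a mapping $F\colon\R^n\to\R^{n+1}$ with $\Lip(F)\le\eta$, radii $r_i>0$, and strictly increasing powers of two $b_i$ such that
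\begin{equation}\label{eq:lower}
b_i\ge c\,\beta_i^d/h(r_i)\qquad\text{and}\qquad\eps_{b_i}(\nu^F)\ge c\,r_i\qquad\text{for all }i\in\N.
\end{equation}
The $r_i$ can be taken below any prescribed positive numbers, without changing $c$. In particular, if $h(r)\le Cr^s$, then $b_i^{1/s}\eps_{b_i}(\nu^F)\ge c\,\beta_i^{d/s}$.
\end{prp}

\begin{proof}
Set $a=\sigma(\R^n)/2$, $c_1=c_na$, and $\Lambda=(3+4\sum_i\beta_i^2)^{1/2}$, and let $\eta'=\eta/\Lambda$. Starting from $\cl K_0=\spt(\sigma)$, $\cl U_0=\R^n$, and $f_0=0$, we construct compact sets $\cl K_i$, open sets $\cl U_i\supseteq\cl K_i$, and compactly supported smooth mappings $f_i\colon\R^n\to\R^{n+1}$.

\emph{Step 1: The bumps.} Apply Lemma \ref{lem:bumps} to $\cl K_{i-1}\subseteq\cl U_{i-1}$ with $\beta=\beta_i$ and $\delta=2^{-i}a$. This gives $\cl K_i$, of measure at least $a$, and a family $\Psi_i$ for a radius $r_i$ that we may take as small as we wish. Put
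\[
a_\psi=\int\psi\dd\sigma,\qquad A_i=\sum_{\psi\in\Psi_i}a_\psi,\qquad H_i=A_i\big/\max_{\psi\in\Psi_i}a_\psi.
\]
Each support is covered by $C\beta_i^{-d}$ balls of radius $r_i$. Therefore,
\begin{equation}\label{eq:AH}
c_1r_i\le A_i\le r_i\qquad\text{and}\qquad H_i\ge c\,\beta_i^d/h(r_i).
\end{equation}
We take $r_i$ so small that $H_i\ge16$, that $Df_{i-1}$ varies by at most $2^{-i}$ in norm on each support, and that, if $i\ge2$, we have $H_i\ge2H_{i-1}$ and $r_i\le c_1r_{i-1}/32$. Set
\[
G_i=\sum_{\psi\in\Psi_i}|\nabla\psi|,\qquad\cl U_i=\{x\in\cl U_{i-1}:G_i(x)<2\beta_i\}\supseteq\cl K_i.
\]
If $G_i(x)\ge2\beta_i$, then $x\notin\cl U_i$, and $x$ lies in no support of a later generation. Thus, for every $x$,
\begin{equation}\label{eq:once}
G_i(x)\le1\ \text{for all }i,\qquad G_i(x)<2\beta_i\ \text{for all but at most one }i.
\end{equation}

\emph{Step 2: The Lipschitz bound.} For $\psi\in\Psi_i$, choose a unit vector $u_\psi\in\R^{n+1}$ orthogonal to the range of $Df_{i-1}$ at one point of $\spt(\psi)$. For $\omega\in\{-1,1\}^{\Psi_i}$, put
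\[
f_{i,\omega}=f_{i-1}+\sum_{\psi\in\Psi_i}\omega_\psi\psi\,u_\psi.
\]
For $x\in\spt(\psi)$ and a unit vector $v$, we have $|\langle u_\psi,Df_{i-1}(x)v\rangle|\le2^{-i}$. Expanding $|Df_{i,\omega}(x)v|^2$ gives
\[
\|Df_{i,\omega}(x)\|^2\le\|Df_{i-1}(x)\|^2+2^{1-i}+G_i(x)^2\quad\text{for all }x\in\R^n.
\]
The mapping $f_i$ will be one of the $f_{i,\omega}$. Summing over the generations and using \eqref{eq:once}, we get $\Lip(f_{i,\omega})\le\Lambda$.

\emph{Step 3: The signs.} Write $\nu_\omega=\nu^{\eta'f_{i,\omega}}$. By \eqref{eq:graphs},
\[
W_1(\nu_\omega,\nu_{\omega'})\ge\eta'\sum_{\psi:\,\omega_\psi\ne\omega'_\psi}a_\psi.
\]
If $\nu_\omega$ and $\nu_{\omega'}$ are both within $\eta'A_i/8$ of the same measure, this sum is at most $A_i/4$. For fixed $\omega'$ and uniformly random $\omega$, the sum has mean $A_i/2$, and $\sum_\psi a_\psi^2\le A_i^2/H_i$. By Hoeffding's inequality, it is at most $A_i/4$ with probability at most $e^{-H_i/8}$. Hence any one measure is within $\eta'A_i/8$ of $\nu_\omega$ for at most this fraction of all $\omega$.

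Let $b_i$ be the largest power of two not exceeding $H_i/8$. Since $2^{b_i}e^{-H_i/8}<1$, some $\omega$ satisfies $\eps_{b_i}(\nu_\omega)>\eta'A_i/8$. Set $f_i=f_{i,\omega}$.

The $f_i$ converge uniformly to a mapping $f$ with $\Lip(f)\le\Lambda$ and $|f-f_i|\le2r_{i+1}\le c_1r_i/16$. For $F=\eta'f$, the triangle inequality and \eqref{eq:AH} give $\eps_{b_i}(\nu^F)\ge\eta'c_1r_i/16$. As $b_i>H_i/16$, this proves \eqref{eq:lower}.
\end{proof}

Some comments are useful here. The proof uses nothing about networks except $|\mathscr R_b^{(2n+1)}|\le2^b$, so it applies to every family of generative models with $b$-bit descriptions. Next, take $\sigma=\nu=\lambda^m$ and $d=s=n=m$. We obtain Lipschitz graphs with $b_i^{1/m}\eps_{b_i}\ge c\beta_i$, for any square summable sequence $(\beta_i)$ in $(0,1]$ and with $b_i$ growing as fast as we like. Hence the exponent $2$ in Theorem \ref{thm:square} cannot be lowered, and the little-$o$ in Corollary \ref{cor:rect} cannot be replaced by any fixed rate.

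For $d=0$, the signs cannot be learned either. We pass from random signs to a single hard measure as in the theory of individual lower bounds \cite{AGK}.

\begin{prp}\label{prp:samples}
Let $\nu$ be a compactly supported probability measure on $\R^n$. Let $\cl K$ be compact and purely $1$-unrectifiable, with $\nu(\cl K)>0$ and $\nu(\cl B(x,r))\le Cr^s$ for all $x\in\cl K$ and $r>0$. For every $\eta\in(0,1]$ and every learning rule, there is an $F\colon\R^n\to\R$ with $\Lip(F)\le\eta$ and $\limsup_{N\to\infty}N^{1/s}\mathsf R_N(\nu^F)>0$.
\end{prp}

\begin{proof}
By Theorem \ref{thm:am}(ii), we can run the preceding construction with $\sigma=\nu|_{\cl K}$, $d=0$, and $\beta_i=2^{-i}$. Keep only the families $\Psi_i$, and discard the $\psi$ with $a_\psi=0$. For independent uniform signs $\omega_\psi$, set
\[
F_\omega=\frac\eta3\sum_{i=1}^\infty\sum_{\psi\in\Psi_i}\omega_\psi\psi.
\]
By \eqref{eq:once}, $\sum_iG_i\le3$, so $\Lip(F_\omega)\le\eta$. The support of $\psi\in\Psi_i$ meets $\cl K$ and has diameter at most $\sqrt n\,r_i$. Hence $\nu(\spt(\psi))\le C_1r_i^s$ for a constant $C_1$.

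Fix a large $i$ and set $N_i=\lfloor1/(2C_1r_i^s)\rfloor$. Let $X=(X_1,\dots,X_{N_i})$ consist of independent samples of $\nu$, independent of $\omega$. The rule sees the points $(X_k,F_\omega(X_k))$. Call $\psi\in\Psi_i$ unseen if its support contains no $X_k$, and let $Y$ be the sum of $a_\psi$ over the unseen $\psi$. Each $\psi$ is unseen with probability at least $1/2$, so \eqref{eq:AH} gives $Y\le r_i$ and $\E Y\ge c_1r_i/2$.

Obtain $\omega'$ from $\omega$ by reversing the signs of the unseen $\psi\in\Psi_i$. The pairs $(\omega,X)$ and $(\omega',X)$ have the same law and produce the same data. On the other hand, $W_1(\nu^{F_\omega},\nu^{F_{\omega'}})\ge\eta Y/3$ by \eqref{eq:graphs}. The truncated loss
\[
Z_i(\omega,X)=\min\big\{1,\,W_1(\nu^{F_\omega},\hat\nu_{N_i})/r_i\big\}
\]
therefore satisfies $Z_i(\omega,X)+Z_i(\omega',X)\ge\eta Y/(3r_i)$. It follows that $\E Z_i\ge\eta c_1/12$. Since $Z_i\le1$, the reverse Fatou lemma yields an $\omega$ with $\limsup_i\E_XZ_i(\omega,X)>0$. As $r_i\ge cN_i^{-1/s}$, the mapping $F=F_\omega$ has the required property.
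\end{proof}

\section{Characterization of Fibered and Rectifiable Measures}\label{sec:char}

We can now state the two main results. The first identifies the measures on which memorization can be beaten.

\begin{thm}\label{thm:dich}
Let $s>0$ and let $\nu$ be an $s$-dimensional probability measure on $\R^n$. The following statements are equivalent.
\begin{enumerate}
\item $\nu$ is fibered.
\item Every Lipschitz image $\mu$ of $\nu$ satisfies $\eps_b(\mu)=o(b^{-1/s})$.
\end{enumerate}
If $s>2$, they are also equivalent to each of the following.
\begin{enumerate}[start=3]
\item The rule in Definition \ref{dfn:rule} has risk $o(N^{-1/s})$ at every Lipschitz image of $\nu$.
\item Some learning rule, which may depend on $\nu$, has risk $o(N^{-1/s})$ at every Lipschitz image of $\nu$.
\end{enumerate}
If (i) fails, then (ii) and (iv) already fail on graphs $\nu^F$ with $\Lip(F)$ arbitrarily small.
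\end{thm}

\begin{proof}
Assume (i) and let $f$ be Lipschitz. The mapping $x\mapsto(x,f(x))$ is bi-Lipschitz, so preimages of purely $1$-unrectifiable sets under it are purely $1$-unrectifiable. Thus $\nu^f$ is fibered. Lipschitz images of $s$-bounded sets are $s$-bounded, and Theorem \ref{thm:upper} gives $\eps_b(\nu^f)=o(b^{-1/s})$. Deleting the first $n$ outputs of a network shows that $\eps_b(f\#\nu)\le\eps_b(\nu^f)$, which proves (ii). For $s>2$, (ii) implies (iii) by Theorem \ref{thm:learn}, and (iii) implies (iv).

Now suppose that (i) fails. By Theorem \ref{thm:density}, there is a set $\cl K$ as in Proposition \ref{prp:samples}, so (iv) fails. The measure $\sigma=\nu|_{\cl K}$ has $h(r)\le C(2r)^s$ and, by Theorem \ref{thm:am}(ii), $V(\sigma,x)=\{0\}$ almost everywhere. Proposition \ref{prp:bits} with $d=0$ gives $b_i^{1/s}\eps_{b_i}(\nu^F)\ge c$, so (ii) fails. In both cases, $\eta$ is arbitrary.
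\end{proof}

The quantifier over Lipschitz images is needed. By Step 1 of Lemma \ref{lem:compile}, the measure on $\cl C^{2m}$ in Example \ref{exa:one} is generated to error $\eps$ with a number of bits polynomial in $\log(1/\eps)$. Theorem \ref{thm:dich} shows that an arbitrarily small deformation can destroy this gain, whereas the gain due to curves survives every deformation.

The second result recovers all $m$ directions of a rectifiable measure.

\begin{thm}\label{thm:rect}
Let $m,n\in\N$ with $m\le n$, and let $\nu\ll\Hm^m$ be a finite Borel measure on $\R^n$. The following statements are equivalent.
\begin{enumerate}
\item $\nu$ is countably $m$-rectifiable.
\item There are compactly supported probability measures $\mu_k$ with $\nu\ll\sum_{k\in\N}2^{-k}\mu_k$ such that every Lipschitz image $\mu$ of every $\mu_k$ satisfies
\begin{equation}\label{eq:final}
\sum_{j=0}^\infty\big(2^{j/m}\eps_{2^j}(\mu)\big)^2<\infty.
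\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). After extension and rescaling, there are Lipschitz mappings $f_k\colon[0,1]^m\to\R^n$ whose images together carry $\nu$. Set $\mu_k=f_k\#\lambda^m$. If a Borel set $\cl A$ is null for all $\mu_k$, then all the sets $\cl A\cap f_k([0,1]^m)=f_k(f_k^{-1}(\cl A))$ are $\Hm^m$-null, and so $\nu(\cl A)=0$. Theorem \ref{thm:square} gives \eqref{eq:final}.

Conversely, assume (ii) and suppose that (i) fails. Remove a countable union of $m$-rectifiable sets that has maximal $\nu$-measure among all such unions. What remains of $\nu$ is a nonzero measure $\nu'$ that vanishes on all $m$-rectifiable sets. It cannot be singular to all $\mu_k$. Hence there are a $k$ and a nonzero measure $\sigma_0$ with $\sigma_0\le\nu'$ and $\sigma_0\le\mu_k$. In particular, $\sigma_0\ll\Hm^m$. We apply Proposition \ref{prp:bits} to $\mu_k$ and a restriction $\sigma$ of $\sigma_0$, distinguishing two cases by the upper density $\Theta^m(\sigma_0,x)$ of Theorem \ref{thm:density}.

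Suppose first that $\Theta^m(\sigma_0,x)=0$ almost everywhere. By Egorov's theorem, $\sigma_0$ has a nonzero restriction $\sigma$ with $h(r)=o(r^m)$. Take $d=n$, $\beta_i=2^{-i}$, and $r_i$ so small that $h(r_i)\le\beta_i^nr_i^m$. Then \eqref{eq:lower} gives $b_i^{1/m}\eps_{b_i}(\mu_k^F)\ge c$ for all $i$, contradicting \eqref{eq:final}.

Otherwise, $\cl S=\{x:\Theta^m(\sigma_0,x)>t\}$ has positive $\sigma_0$-measure for some $t>0$, and $\Hm^m(\cl S)<\infty$ by Theorem \ref{thm:density}. Remove from $\cl S$ a countable union of $m$-rectifiable sets that covers the largest possible $\Hm^m$-measure of $\cl S$. The remainder is purely $m$-unrectifiable and has the same $\sigma_0$-measure. By Theorem \ref{thm:density}, it carries a nonzero restriction $\sigma$ of $\sigma_0$ with $h(r)\le Cr^m$. Lemma \ref{lem:dim} shows that $\dim V(\sigma,x)\le m-1$ almost everywhere. Take $d=m-1$ and the square summable sequence $\beta_i=1/(\sqrt i\,\log(i+1))$. Then
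\[
\sum_i\big(b_i^{1/m}\eps_{b_i}(\mu_k^F)\big)^2\ge c\sum_i\beta_i^{2(m-1)/m}=\infty.
\]
The $b_i$ are distinct powers of two, so this again contradicts \eqref{eq:final}.
\end{proof}

The three measures in Example \ref{exa:one} have the same dimension, and their supports have covering numbers of the same order. Generative networks separate them. For all Lipschitz images of the first, the sequence $2^{j/m}\eps_{2^j}$ is square summable. For those of the second, it tends to zero but need not be square summable. For those of the third, it is bounded but need not tend to zero.

\appendix

\section{Tools from Geometric Measure Theory}\label{sec:gmt}

This appendix collects the published results used above and one consequence of them. For a measure $\sigma$ on $\R^n$, write $\Theta^s(\sigma,x)=\limsup_{r\to0}r^{-s}\sigma(\cl B(x,r))$.

\begin{thm}[{\cite[Theorem 6.9]{Ma}}]\label{thm:density}
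For every $t>0$, we have $\Hm^s(\{x:\Theta^s(\sigma,x)>t\})\le C\sigma(\R^n)/t$, with $C$ depending only on $s$. Consequently, if $\sigma\ll\Hm^s$, then $\Theta^s(\sigma,x)<\infty$ almost everywhere, and every Borel set of positive measure contains a compact set $\cl K$ of positive measure on which $\sup_{r>0}r^{-s}\sigma(\cl B(x,r))$ is bounded.
\end{thm}

For such a set $\cl K$, doubling the radius gives $\sigma|_{\cl K}(\cl B(x,r))\le Cr^s$ for all $x\in\R^n$. The next result is the Glicksberg--K\"onig--Seever decomposition, which rests on Rainwater's lemma.

\begin{thm}[{\cite[Theorem 9.4.4]{Ru}}]\label{thm:gks}
Let $\mathscr M$ be a nonempty, convex, and weak-$*$ compact set of probability measures on a compact metric space. For every measure $\nu$ on this space, there are a $\mu\in\mathscr M$ and a Borel set $\cl N$ that is null for all members of $\mathscr M$ such that the restriction of $\nu$ to the complement of $\cl N$ is absolutely continuous with respect to $\mu$.
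\end{thm}

For a unit vector $v$ and $\alpha\in(0,\pi/2)$, let $\cl X(v,\alpha)=\{y:\langle y,v\rangle\ge|y|\cos\alpha\}$.

\begin{thm}[{\cite[Theorem 1.1, Proposition 2.9, Lemmas 4.12 and 7.5]{AM}}]\label{thm:am}
Every measure $\sigma$ on $\R^n$ has a Borel field of linear subspaces $V(\sigma,x)\subseteq\R^n$, its decomposability bundle, with the following properties.
\begin{enumerate}
\item For every Lipschitz function, the restriction to $x+V(\sigma,x)$ is differentiable at $x$ for $\sigma$-almost every $x$.
\item If $\sigma$ is carried by a purely $1$-unrectifiable set, then $V(\sigma,x)=\{0\}$ almost everywhere.
\item Suppose that $V(\sigma,x)\cap\cl X(v,\alpha)=\{0\}$ for almost every $x$ in a Borel set $\cl A$. Then $\cl A$ has a Borel subset $\cl A'$ of full measure such that, for every compact $\cl K\subseteq\cl A'$ and $t>0$, there is a smooth function $w\colon\R^n\to[0,t]$ with
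\[
0\le\partial_vw\le1\ \text{on }\R^n,\qquad\partial_vw=1\ \text{on }\cl K,\qquad|\nabla w-(\partial_vw)v|\le\cot\alpha\ \text{on }\R^n.
\]
We call $w$ a width function for $\cl K$ and $v$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Theorem 1.14]{DR}}]\label{thm:dr}
If $\mu$ is a measure on $\R^m$ such that every Lipschitz function is differentiable $\mu$-almost everywhere, then $\mu\ll\Lm^m$.
\end{thm}

The following consequence is known (compare \cite{Ba}); we give the short proof.

\begin{lem}\label{lem:dim}
If $\sigma$ is carried by a purely $m$-unrectifiable set $\cl S$ with $\Hm^m(\cl S)<\infty$, then $\dim V(\sigma,x)\le m-1$ almost everywhere.
\end{lem}

\begin{proof}
Otherwise, $\dim V(\sigma,x)\ge m$ on a compact set $\cl K\subseteq\cl S$ with $\sigma(\cl K)>0$. Let $\pi$ denote the orthogonal projection onto an $m$-dimensional subspace $\cl W$. By the Besicovitch--Federer projection theorem \cite[Theorem 18.1]{Ma}, $\Hm^m(\pi(\cl K))=0$ for almost every $\cl W$. For each $x\in\cl K$, we also have $\pi(V(\sigma,x))=\cl W$ for almost every $\cl W$. By Fubini's theorem, we can fix $\cl W$ so that the first property holds and the second holds for almost every $x\in\cl K$.

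Let $g\colon\cl W\to\R$ be Lipschitz. For almost every $x\in\cl K$, the function $g\circ\pi$ is differentiable at $x$ along $V(\sigma,x)$ by Theorem \ref{thm:am}(i). Composing with a linear right inverse of $\pi|_{V(\sigma,x)}$ shows that $g$ is differentiable at $\pi(x)$. By Theorem \ref{thm:dr}, the nonzero measure $\pi\#(\sigma|_{\cl K})$ is absolutely continuous on $\cl W$. This contradicts $\Hm^m(\pi(\cl K))=0$.
\end{proof}

\end{document}
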